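\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Inkq}{\hat I_{\mathrm{NKQ}}}

\title{A Short Proof of the Convergence Rate\\ of Nested Kernel Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Naslidnyk and Briol proved that nested kernel quadrature attains the
Sobolev rate at both levels of a nested expectation, up to logarithmic factors.
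Their proof combines operator-theoretic learning rates with a study of how the
inner estimator depends on the outer variable. We give a short proof that needs
neither. It consists of a sampling inequality, which we derive directly from
H\"older continuity and a count of points in grid cells, and Pythagoras' theorem
for the ridge objective. We recover the full result, including its logarithmic
exponents, for all real smoothness orders above half the dimension and with no
relation between the two sample sizes. Two of the original assumptions turn out
to be unnecessary.
\end{abstract}

\section{Introduction}

This paper concerns the error analysis of an estimator for the nested expectation
\begin{equation}\label{eq:nested}
 I:=\int_\Theta f\Big(\int_\X g(x,\theta)\,p_\theta(x)\,dx\Big)\,q(\theta)\,d\theta .
\end{equation}
Here $q$ is the density of a distribution $\Qb$ on $\Theta=[0,1]^{d_\Theta}$, and
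$p_\theta$ is the density of a distribution $\Pb_\theta$ on $\X=[0,1]^{d_\X}$.
To reach accuracy $\Delta$, nested Monte Carlo uses $\calO(\Delta^{-3})$ or
$\calO(\Delta^{-4})$ evaluations of $g$ \citep{rainforth}, and multilevel Monte
Carlo uses $\calO(\Delta^{-2})$ \citep{giles}. \citet{cnb} introduced
\emph{nested kernel quadrature (NKQ)}. Their main theorem shows that, for a
problem of smoothness $s_\X$ in $x$ and $s_\Theta$ in $\theta$, NKQ needs only
$\Delta^{-d_\X/s_\X-d_\Theta/s_\Theta}$ evaluations, up to logarithmic factors.

The difficulty is that the outer quadrature rule receives inexact and biased
function values. The original proof treats them as noisy observations of their
own conditional mean. It must then show that this mean, which changes with the
inner sample size, stays bounded in a Sobolev space, and that the noise satisfies
a Bernstein condition. After that it applies the learning rates of
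\citet{fischer}.

We instead compare the inexact values with the true outer integrand. Once every
cell of a grid contains its share of the nodes, the error of regularised kernel
quadrature is at most a constant times the root mean square error of its inputs,
plus the usual smoothness term. This implication is deterministic, so the bias,
the distribution and the regularity of the input errors do not matter. Applying
it at both levels proves the theorem.

Section~\ref{sec:theory} states the result, and Appendices~\ref{app:krr}
and~\ref{app:proof} prove it. We take for granted only the basic properties of
Sobolev spaces and the scalar inequalities of Chernoff and Chebyshev. No error
bound from learning theory or scattered data approximation is assumed. The
classical chain rule in Sobolev spaces, which the original proof quotes, is
proved in Appendix~\ref{app:chain}.

\section{Background}\label{sec:background}

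\paragraph{Notation}
We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for
large $n$. Given nodes $z_{1:n}=(z_1,\dots,z_n)$, we put
$\|u\|_n^2:=\frac1n\sum_{i=1}^n u(z_i)^2$. Chernoff's bound is used in the form
$\Pr(Z\le \E Z/2)\le e^{-\E Z/8}$ for a binomial variable $Z$.

\paragraph{Sobolev Spaces}
Let $\Omega=[0,1]^d$ and $s=\ell+\sigma>d/2$, where $\ell$ is an integer and
$0\le\sigma<1$. The norm of $W_2^s(\Omega)$ is denoted by $\|\cdot\|_{s,2}$, and
its elements are always taken to be continuous. On a cube $B\subseteq\Omega$, the
top-order seminorm is given by
\[
 |u|_{s,B}^2:=\sum_{|\beta|=\ell}\int_B|D^\beta u|^2 \quad(\sigma=0),\qquad
 |u|_{s,B}^2:=\sum_{|\beta|=\ell}\int_B\int_B
 \frac{|D^\beta u(x)-D^\beta u(y)|^2}{|x-y|^{d+2\sigma}}\,dx\,dy \quad(\sigma>0).
\]
Two properties can be read off from this definition. First,
$\sum_B|u|_{s,B}^2\le|u|_{s,\Omega}^2$ for any partition of $\Omega$ into cubes.
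Second, if $B=a+\Omega/m$ and $v(y)=u(a+y/m)$, then
$|v|_{s,\Omega}=m^{d/2-s}|u|_{s,B}$.

It is standard that $\|u\|_{L_2(\Omega)}+|u|_{s,\Omega}$ is an equivalent norm on
$W_2^s(\Omega)$, and that this space embeds in a H\"older space
\citep{adams,triebel}. Thus there are $M,\gamma>0$, depending only on $s$ and
$d$, such that
\begin{equation}\label{eq:holder}
 |v(x)-v(y)|\le M\|x-y\|_\infty^\gamma\big(\|v\|_{L_2(\Omega)}+|v|_{s,\Omega}\big)
 \qquad\text{for all } v\in W_2^s(\Omega),\ x,y\in\Omega .
\end{equation}

\paragraph{Kernel Quadrature}
A kernel $k$ on $\Omega$ is a \emph{Sobolev kernel of smoothness $s$} if its
reproducing kernel Hilbert space $\Hk$ equals $W_2^s(\Omega)$ with an equivalent
norm. In that case $\kappa:=\sup_z k(z,z)$ is finite, and
$\sup_z u(z)^2\le\kappa\|u\|_\Hk^2$. For nodes $z_{1:n}$, data $y\in\R^n$ and
$\lambda>0$, the \emph{ridge fit} is
\begin{equation}\label{eq:fit}
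 \hat h:=k(\cdot,z_{1:n})\big(k(z_{1:n},z_{1:n})+n\lambda\boldsymbol I_n\big)^{-1}y .
\end{equation}
Kernel quadrature with respect to a distribution $\pi$ returns
$\int\hat h\,d\pi$. Integrating \eqref{eq:fit} gives the familiar formula in
terms of the kernel mean embedding of $\pi$.

\paragraph{Existing Analyses}
There are two established approaches to the error of \eqref{eq:fit}. The first
uses concentration of empirical covariance operators \citep{fischer}. In this way
\citet{bach} obtained quadrature bounds that tolerate noisy function values. The
analysis of NKQ by \citet{cnb} belongs to this approach, as does its presentation
in the thesis of \citet[Theorem~3.1]{thesis}. We know of no other proof of their
theorem.

The second approach uses \emph{sampling inequalities}, which bound a function by
its values at the nodes and a small multiple of a Sobolev seminorm
\citep{duchon,madych,nww}. Combining such an inequality with the minimising
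property of a regularised fit is a classical idea
\citep{utreras,wendland,arcangeli}. \citet{wynne} developed it for arbitrarily
corrupted data, and their bounds are used in the first stage of conditional
Bayesian quadrature \citep{cbq}; see \citet{mahsereci} for a survey. For random
nodes and exact data, \citet{krieg} and \citet{bandoni} add up local estimates
over cubes that are well covered by the sample.

Our proof follows the second approach. It takes from this literature the pairing
of Propositions~\ref{prop:sampling} and~\ref{prop:ridge}, and the method of
rescaling and summing local estimates, which goes back to Duchon. In place of
local polynomial reproduction we absorb a small term into the left-hand side, a
standard device in the spirit of Madych and Potter. What we add is a very short
derivation of the form of the inequality that nesting requires, and the
observation that this form yields the whole theorem.

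\section{Nested Kernel Quadrature}\label{sec:nkq}

Put $J(\theta):=\int g(x,\theta)\,d\Pb_\theta(x)$ and $F:=f\circ J$, so that
$I=\int F\,d\Qb$. The outer nodes $\theta_{1:T}$ are i.i.d.\ from $\Qb$. Given
these, the inner nodes $x_n^{(t)}\sim\Pb_{\theta_t}$, for $n\le N$ and $t\le T$,
are drawn independently. Let $k_\X$ and $k_\Theta$ be kernels with spaces
$\Hk_\X$ and $\Hk_\Theta$. In terms of ridge fits, the estimator of \citet{cnb}
reads as follows.

\paragraph{Stage I}
Let $\hat g_t$ be the fit \eqref{eq:fit} to the values of
$g_t:=g(\cdot,\theta_t)$ at $x^{(t)}_{1:N}$, with kernel $k_\X$ and parameter
$\lambda_\X$. Set $\hat J_t:=\int\hat g_t\,d\Pb_{\theta_t}$.

\paragraph{Stage II}
Let $\hat F$ be the fit \eqref{eq:fit} to the data
$f(\hat J_1),\dots,f(\hat J_T)$ at $\theta_{1:T}$, with kernel $k_\Theta$ and
parameter $\lambda_\Theta$. Set $\Inkq:=\int\hat F\,d\Qb$.

\section{Theoretical Results}\label{sec:theory}

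The two rates that appear in the theorem are
\[
 \varepsilon_\X(N):=N^{-\frac{s_\X}{d_\X}}(\log N)^{\frac{s_\X+1}{d_\X}},\qquad
 \varepsilon_\Theta(T):=T^{-\frac{s_\Theta}{d_\Theta}}(\log T)^{\frac{s_\Theta+1}{d_\Theta}} .
\]

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:nkq}, let $k_\X$ and $k_\Theta$ be Sobolev
kernels of real smoothness $s_\X>d_\X/2$ and $s_\Theta>d_\Theta/2$. Assume that,
for some positive constants $G_0,G_1,S_1,\dots,S_4$ and all $x\in\X$,
$\theta\in\Theta$:
\begin{enumerate}
\item[(1)] $q(\theta)$ and $p_\theta(x)$ lie in $[G_0,G_1]$;
\item[(2)] $\|g(\cdot,\theta)\|_{s_\X,2}\le S_1$;
\item[(3)] $\|g(x,\cdot)\|_{s_\Theta,2}\le S_2$ and
 $\|\theta\mapsto p_\theta(x)\|_{s_\Theta,2}\le S_3$;
\item[(4)] $|f^{(j)}|\le S_4$ for every integer $1\le j\le s_\Theta+1$.
\end{enumerate}
Take $\lambda_\X\asymp\varepsilon_\X(N)^2$ and
$\lambda_\Theta\asymp\varepsilon_\Theta(T)^2$. Then there are constants
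$C_1,C_2,N_0,T_1$ such that, for all $N>N_0$ and $T>T_1$,
\begin{equation}\label{eq:strong}
 \Pr\Big(|I-\Inkq|\le C_1\varepsilon_\X(N)+C_2\varepsilon_\Theta(T)\Big)\ge 1-\frac2T .
\end{equation}
In particular, with the same constants, for all $\tau>0$, $N>N_0$ and
$T>T_0:=\max\{T_1,\lceil e^\tau\rceil\}$,
\begin{equation}\label{eq:original}
 \Pr\Big(|I-\Inkq|\le\tau\big(C_1\varepsilon_\X(N)+C_2\varepsilon_\Theta(T)\big)\Big)
 \ge 1-8e^{-\tau}.
\end{equation}
\end{thm}

Statement \eqref{eq:original} is the conclusion of Theorem~1 of \citet{cnb}. With
slightly less regularisation, the same proof also lowers the logarithmic
exponents.

\begin{cor}\label{cor:log}
Assume (1)--(4), and take $\lambda_\X=(K\log N/N)^{2s_\X/d_\X}$ and
$\lambda_\Theta=(K\log T/T)^{2s_\Theta/d_\Theta}$ for a sufficiently large
constant $K$. Then \eqref{eq:strong} and \eqref{eq:original} hold with
$(\log N/N)^{s_\X/d_\X}$ and $(\log T/T)^{s_\Theta/d_\Theta}$ in place of
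$\varepsilon_\X(N)$ and $\varepsilon_\Theta(T)$.
\end{cor}

Both results are proved in Appendix~\ref{app:proof}. There we show that, whenever
the outer nodes are well spread,
\[
 |I-\Inkq|^2\le C\big(\lambda_\X+\lambda_\Theta
 +\text{fraction of the $T$ inner samples that are not well spread}\big).
\]
Chebyshev's inequality then bounds the fraction. Table~\ref{tab:compare} compares
this argument with the original one.

Our assumptions are weaker than those of \citet{cnb} in two places. Their version
of (2) also bounds $\|D_\theta^\beta g(\cdot,\theta)\|_{s_\X,2}$ for all
$|\beta|\le s_\Theta$, because they differentiate the inner estimator in
$\theta$. Their version of (3) requires $S_3\le1$, to control a product of $N$
densities. The latter is a strong restriction. Since
$\iint(p_\theta(x)-1)^2\,d\theta\,dx\le S_3^2-1$, it forces $p_\theta(x)=1$
almost everywhere.

\begin{table}[t]
\centering\small
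\begin{tabular}{p{0.2\linewidth}p{0.39\linewidth}p{0.31\linewidth}}
\toprule
\textbf{Step} & \textbf{\citet{cnb}} & \textbf{This paper}\\
\midrule
One-level bound & Operator concentration, entropy numbers, interpolation spaces
 & H\"older continuity, cell counts, Pythagoras\\[2pt]
Stage II target & Mean of the inner estimator of $F$, bounded uniformly in $N$
 & The fixed function $F$\\[2pt]
Stage II input errors & Centring and bounds on all moments & Their mean square\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

\begin{rem}[The threshold $T_0$ must depend on $\tau$]\label{rem:tau}
In \citet{cnb}, $C_1$ and $C_2$ are independent of $\tau$, while $N_0$ and $T_0$
both depend on it through the condition $n>A_{\lambda,\tau}$ of their
Proposition~2. In Theorem~\ref{thm:main} only $T_0$ depends on $\tau$, and this
cannot be avoided. Take $d_\X=d_\Theta=1$, $s_\X=s_\Theta=2$, uniform
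distributions, $f=\sin$ and $g(x,\theta)=\phi(\theta)$, where
$\phi:[0,1]\to[0,1]$ is smooth, vanishes on $[0,1/2]$ and is not identically
zero. All the original assumptions hold, and $I>0$. With probability $2^{-T}$
every $\theta_t$ lies in $[0,1/2]$, and then $\Inkq=0$. For $\tau=T$ and any
$N\ge T$, the error bound in \eqref{eq:original} is $\calO(T^{-1}\log^3T)$. As
$2^{-T}>8e^{-T}$ for large $T$, the inequality \eqref{eq:original} fails.
\end{rem}

\begin{rem}[Why we count the nodes in each cell]
The theorem lets $T$ be arbitrarily large compared with $N$. A sampling
inequality involving the largest input error would require all $T$ inner
estimates to be accurate at once. One that uses the sum of squares, but only a
single node from each cell, would multiply the Stage~I error by a factor of order
at least $\sqrt{\log T}$. Averaging over all the nodes of a cell avoids both
losses.
\end{rem}

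\section{Conclusion}

The convergence rate of NKQ follows from the stability of regularised kernel
quadrature under errors that are small in mean square. On a cube, this stability
has an elementary proof. We have not addressed the multilevel variant of NKQ, nor
the question of minimax lower bounds raised by \citet{cnb}.

\appendix
\section*{\centering Supplementary Material}

\section{Kernel Ridge Regression with Inexact Data}\label{app:krr}

In this section $k$ is a Sobolev kernel of smoothness $s>d/2$ on
$\Omega=[0,1]^d$, with space $\Hk$.

\begin{prop}[Sampling inequality]\label{prop:sampling}
Let $z_{1:n}$ be i.i.d.\ from a distribution $\pi$ on $\Omega$ whose density lies
in $[G_0,G_1]$, and let $0<\lambda\le1$. There are $A,c>0$, depending only on
$k,s,d,G_0,G_1$, such that outside an event of probability at most
$\delta:=A\lambda^{-\frac d{2s}}\exp(-cn\lambda^{\frac d{2s}})$,
\begin{equation}\label{eq:sampling}
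 \|u\|_{L_2(\pi)}^2\le A\big(\|u\|_n^2+\lambda\|u\|_\Hk^2\big)
 \qquad\text{for all }u\in\Hk .
\end{equation}
\end{prop}

\begin{proof}
With $M,\gamma$ from \eqref{eq:holder}, fix an integer $r\ge1$ such that
$Mr^{-\gamma}\le\frac12$. Let $m:=\lceil\lambda^{-1/(2s)}\rceil$. Partition
$\Omega$ into $m^d$ \emph{blocks} of side $1/m$, and each block into $r^d$
\emph{cells} of side $1/(rm)$. Call the nodes \emph{well spread} if every cell
contains at least $\nu:=\frac12G_0n(rm)^{-d}$ of them. Each cell count is
binomial with mean at least $2\nu$. By Chernoff's bound, the nodes fail to be
well spread with probability at most $(rm)^de^{-\nu/4}$. Since
$m\le2\lambda^{-1/(2s)}$, this is at most $\delta$ for $c=G_0(2r)^{-d}/8$ and any
$A\ge(2r)^d$.

Suppose the nodes are well spread, and let $u\in\Hk$. Fix a block $B$, let $z^*$
maximise $|u|$ on its closure, and choose a cell of $B$ whose closure contains
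$z^*$. When $B$ is rescaled to $\Omega$, this cell has side $1/r$, and the
rescaled function has $L_2$ norm at most $|u(z^*)|$. So \eqref{eq:holder} gives,
for every node $z_i$ in the cell,
\[
 |u(z^*)|-|u(z_i)|\le\tfrac12\big(|u(z^*)|+m^{d/2-s}|u|_{s,B}\big),
 \qquad\text{that is,}\qquad
 |u(z^*)|\le2|u(z_i)|+m^{d/2-s}|u|_{s,B}.
\]
Square the last inequality and average it over these nodes, of which there are at
least $\nu$:
\[
 \int_Bu^2\le m^{-d}u(z^*)^2
 \le\frac{8}{m^d\nu}\sum_{i:\,z_i\in B}u(z_i)^2+2m^{-2s}|u|_{s,B}^2 .
\]
Summing over the blocks and using $m^{-2s}\le\lambda$, we obtain
\[
 \int_\Omega u^2\le\frac{16r^d}{G_0}\|u\|_n^2+2\lambda|u|_{s,\Omega}^2 .
\]
This proves \eqref{eq:sampling}, because the density of $\pi$ is at most $G_1$
and $|u|_{s,\Omega}$ is at most a constant times $\|u\|_\Hk$.
\end{proof}

\begin{prop}[Pythagoras for the ridge fit]\label{prop:ridge}
For any nodes $z_{1:n}$, any $y\in\R^n$, any $\lambda>0$ and any $h\in\Hk$, the
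fit \eqref{eq:fit} satisfies
\begin{equation}\label{eq:ridge}
 \|h-\hat h\|_n^2+\lambda\|h-\hat h\|_\Hk^2
 \le\frac1n\sum_{i=1}^n\big(h(z_i)-y_i\big)^2+\lambda\|h\|_\Hk^2 .
\end{equation}
\end{prop}

\begin{proof}
Denote the right-hand side by $L(h)$ and put $u:=h-\hat h$. By \eqref{eq:fit},
$\hat h=\sum_ia_ik(\cdot,z_i)$ with $\hat h(z_i)-y_i=-n\lambda a_i$. When
$L(\hat h+u)$ is expanded, the cross term is therefore
$-2\lambda\sum_ia_iu(z_i)+2\lambda\langle\hat h,u\rangle_\Hk$, which vanishes by
the reproducing property. Hence $L(h)=L(\hat h)+\|u\|_n^2+\lambda\|u\|_\Hk^2$,
and $L(\hat h)\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Write $A_\X,\delta_\X$ and $A_\Theta,\delta_\Theta$ for the quantities of
Proposition~\ref{prop:sampling} at the two stages. By Assumption~(1), $A_\X$ and
$\delta_\X$ can be taken the same for every $\Pb_\theta$. At either stage the
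choice of $\lambda$ gives $n\lambda^{d/(2s)}\asymp(\log n)^{1+1/s}$, so $\delta$
decays faster than every power of $n$. We may therefore fix $N_0$ and $T_1$ such
that
\begin{equation}\label{eq:large}
 \delta_\X\le\lambda_\X^2\le1\quad\text{for }N>N_0,\qquad\qquad
 \delta_\Theta\le1/T\ \text{ and }\ \lambda_\Theta\le1\quad\text{for }T>T_1 .
\end{equation}

\paragraph{Stage I Error}
By Assumption~(2), $R:=\sup_\theta\|g(\cdot,\theta)\|_{\Hk_\X}$ is finite. The
data at this stage are exact, so \eqref{eq:ridge} with $h=g_t$ gives
\[
 \|g_t-\hat g_t\|_N^2+\lambda_\X\|g_t-\hat g_t\|_{\Hk_\X}^2\le\lambda_\X R^2 .
\]
If $x^{(t)}_{1:N}$ is well spread, \eqref{eq:sampling} turns this into
$\|g_t-\hat g_t\|_{L_2(\Pb_{\theta_t})}^2\le A_\X\lambda_\X R^2$. In every case
$\|g_t-\hat g_t\|_{\Hk_\X}\le R$, and so $(g_t-\hat g_t)^2\le\kappa R^2$
pointwise, where $\kappa=\sup_xk_\X(x,x)$. Let $\xi_t$ be the indicator that
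$x^{(t)}_{1:N}$ is not well spread. Then
\begin{equation}\label{eq:stage1}
 \big(J(\theta_t)-\hat J_t\big)^2\le\|g_t-\hat g_t\|_{L_2(\Pb_{\theta_t})}^2
 \le R^2\big(A_\X\lambda_\X+\kappa\,\xi_t\big).
\end{equation}

\paragraph{Stage II Error}
We first check that $F\in\Hk_\Theta$. By Assumption~(3) and the chain rule
(Lemma~\ref{lem:chain} with $\Phi(a,b)=ab$), the functions
$\theta\mapsto g(x,\theta)p_\theta(x)$ are bounded in $\Hk_\Theta$, uniformly in
$x$. They depend measurably on $x$, because $\Hk_\Theta$ is separable and point
evaluations span a dense subspace of its dual. Their Bochner integral over $\X$
is $J$, so $J\in\Hk_\Theta$. By Assumption~(4), Lemma~\ref{lem:chain} also
applies with $\Phi=f$, and gives $F\in\Hk_\Theta$.

Now suppose that $\theta_{1:T}$ is well spread. Apply \eqref{eq:sampling} to
$F-\hat F$, and then \eqref{eq:ridge} with $h=F$ and $y_t=f(\hat J_t)$. Since $f$
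is $S_4$-Lipschitz,
\begin{equation}\label{eq:stage2}
 |I-\Inkq|^2\le\|F-\hat F\|_{L_2(\Qb)}^2
 \le A_\Theta\Big(\frac{S_4^2}{T}\sum_{t=1}^T\big(J(\theta_t)-\hat J_t\big)^2
 +\lambda_\Theta\|F\|_{\Hk_\Theta}^2\Big).
\end{equation}

\paragraph{Combining the Two Stages}
The indicators $\xi_t$ are independent, and Proposition~\ref{prop:sampling},
applied conditionally on $\theta_t$, gives $\E\xi_t\le\delta_\X$. Their average
$\bar\xi$ thus has mean at most $\delta_\X\le\lambda_\X$ and variance at most
$\delta_\X/T$. By Chebyshev's inequality and \eqref{eq:large},
\begin{equation}\label{eq:failure}
 \Pr\big(\bar\xi>2\lambda_\X\ \text{ or }\ \theta_{1:T}\text{ is not well spread}\big)
 \le\frac{\delta_\X}{T\lambda_\X^2}+\delta_\Theta\le\frac2T .
\end{equation}
Outside this event, inserting \eqref{eq:stage1} into \eqref{eq:stage2} yields
\[
 |I-\Inkq|^2\le A_\Theta S_4^2R^2(A_\X+2\kappa)\,\lambda_\X
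 +A_\Theta\|F\|_{\Hk_\Theta}^2\,\lambda_\Theta .
\]
Taking square roots proves \eqref{eq:strong}. Statement \eqref{eq:original} is
vacuous for $\tau<1$. For $\tau\ge1$ it follows from \eqref{eq:strong}, since
$T>e^\tau$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Up to its last display, the argument above uses the choice of $\lambda_\X$ and
$\lambda_\Theta$ only through \eqref{eq:large}. For $\lambda=(K\log n/n)^{2s/d}$
and large $n$, we have $\delta\le An^{1-cK}$ and $n^{-4s/d}\le\lambda^2\le1$. So
\eqref{eq:large} holds once $cK>1+4s/d$ at both stages.
\end{proof}

\begin{rem}[The failure probability]
For large $N$ and $T$, the middle expression in \eqref{eq:failure} is also at
most $\exp(-c'(\log N)^{1+1/s_\X})+\exp(-c'(\log T)^{1+1/s_\Theta})$ for some
$c'>0$. Hence \eqref{eq:original} also holds whenever
$\tau\le c'(\log n)^{1+1/s}$ at both stages. This contains the range
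$\tau=\calO((\log n)^{1/s})$ allowed by the original proof. Independence of the
inner samples across $t$ was used only in \eqref{eq:failure}. Without it,
Markov's inequality gives the bound $\delta_\X/\lambda_\X+\delta_\Theta$, so
\eqref{eq:original} remains true with $N_0$ depending on $\tau$.
\end{rem}

\section{Further Background: Products and Compositions}\label{app:chain}

The following fact is classical \citep{moser,brezis}. We include a proof for
completeness.

\begin{lem}[Chain rule]\label{lem:chain}
Let $s=\ell+\sigma>d/2$ be as in Section~\ref{sec:background}. Suppose that
$\Phi:\R^b\to\R$ and its derivatives up to order $\ell$ are locally Lipschitz.
Then $u\mapsto\Phi(u)$ maps bounded subsets of $W_2^s(\Omega)^b$ to bounded
subsets of $W_2^s(\Omega)$.
\end{lem}

\begin{proof}
Write $H^t:=W_2^t(\R^d)$. Convergence in $H^s$ implies uniform convergence, and
closed balls of $W_2^s(\Omega)$ are closed under uniform limits. By extension and
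density, it is thus enough to consider smooth, compactly supported $u$ in a
bounded subset of $(H^s)^b$. Such $u$ are uniformly bounded, so only
$|\Phi(u)|_{s,\Omega}$ has to be estimated.

Since $s>d/2$, the Sobolev embedding gives
$H^{s-t}\hookrightarrow L_{2s/t}(\R^d)$ for $0<t\le s$. In particular,
$D^\alpha u$ is bounded in $L_{2s/|\alpha|}$ for $1\le|\alpha|\le\ell$. Each
derivative of $\Phi(u)$ of order $\ell$ is a finite sum of terms
$P=\psi(u)\prod_iD^{\beta_i}u_{j_i}$, where $\psi$ is locally Lipschitz,
$|\beta_i|\ge1$ and $\sum_i|\beta_i|=\ell$. If $\sigma=0$, H\"older's inequality
bounds $P$ in $L_2$, and we are done.

If $\sigma>0$, put $\Delta_zv:=v(\cdot+z)-v$. Changing one factor at a time
bounds $|\Delta_zP|$ by a finite sum of products
$C|\Delta_zD^{\alpha_0}u|\prod_{i\ge1}|D^{\alpha_i}u|$, in which some factors are
translated by $z$. Here $|\alpha_i|\ge1$ for $i\ge1$ and
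$\sum_{i\ge0}|\alpha_i|=\ell$; the case $\alpha_0=0$ comes from the increment of
$\psi(u)$. Apply H\"older's inequality, using the embedding with
$t=|\alpha_0|+\sigma$ for the first factor. This gives
$\|\Delta_zP\|_{L_2}\le C\|\Delta_zu\|_{H^\ell}$. Finally,
$\int|e^{\mathrm iz\cdot\omega}-1|^2|z|^{-d-2\sigma}dz$ is a constant multiple of
$|\omega|^{2\sigma}$, so Plancherel's theorem yields
\[
 |\Phi(u)|_{s,\Omega}^2
 \le C\int_{\R^d}\frac{\|\Delta_zu\|_{H^\ell}^2}{|z|^{d+2\sigma}}\,dz
 \le C'\|u\|_{H^s}^2 . \qedhere
\]
\end{proof}

\end{document}
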